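\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ca}{\mathcal A}
\newcommand{\ce}{\mathcal E}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\ck}{\mathcal K}
\newcommand{\al}{\alpha}
\newcommand{\bal}{\bar\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\newcommand{\der}{\delta}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
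\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Rough HJB equations across shocks]{Rough HJB Equations Across Shocks: a Pointwise Formulation for Fractional Noise and the Threshold $H=1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note asks whether the value function of a pathwise relaxed control problem satisfies its rough Hamilton-Jacobi-Bellman equation at a fixed point in space, with the noise term defined as a limit of Riemann sums. The integrand jumps whenever a shock crosses that point, so rough integration does not apply. We consider a fractional Brownian noise with Hurst parameter $H>1/3$, a smooth noise coefficient, a $C^2$ drift and running reward, and a Lipschitz semiconvex terminal reward. We prove that the equation holds with dyadic trapezoidal sums. This is true at almost every point without any nondegeneracy, and almost surely at each given point where the noise is elliptic. The sums converge at every rate below $(3H-1)/2$. A scalar example with smooth data shows that this exponent is optimal and that convergence can fail for every $H\le 1/3$. In the same example the compensated sums of rough path theory violate the equation for $1/3<H\le1/2$. Finally, the pointwise equation characterizes the value function among Lipschitz semiconvex functions which are controlled paths in $L^1_{\rm loc}$.
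\end{abstract}

\maketitle

\section{Introduction}

This note is concerned with the meaning of the Hamilton-Jacobi-Bellman (HJB) equation in the pathwise relaxed control problem of Chakraborty, Honnappa and Tindel~\cite{CHT}. In that problem the environment is a rough path $\zeta$ and the control $\ga$ takes values in a compact set $\ck$ of probability measures. The state, started from $y\in\R^m$ at time $s$, solves
\begin{equation}\label{eq:state}
x_t=y+\int_s^t b(r,x_r,\ga_r)\,dr+\int_s^t\si(x_r)\,d\zeta_r .
\end{equation}
With the horizon normalized to $1$, the value and the Hamiltonian are
\begin{equation}\label{eq:value}
V_s(y)=\sup_{\ga}\Big\{\int_s^1F(r,x_r,\ga_r)\,dr+G(x_1)\Big\},\qquad
\ch(r,y,p)=\sup_{\ga\in\ck}\big\{p\,b(r,y,\ga)+F(r,y,\ga)\big\}.
\end{equation}
The function $V$ is the viscosity solution of an equation whose integrated form reads
\begin{equation}\label{eq:hjb}
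V_s(y)-V_t(y)=\int_s^t\ch(r,y,\nabla V_r(y))\,dr+\int_s^t\nabla V_r(y)\,\si(y)\,d\zeta_r .
\end{equation}

In viscosity theory the last integral in~\eqref{eq:hjb} is only a notation. Solutions are defined by smoothing the noise, by changing variables along a flow, or by transferring the noise to test functions \cite{LS,CFO,DFG,BKMZ,CHT}. The article~\cite{CHT} stands out by asking what the limiting equation itself means. Its first version also requires a solution to be a controlled path with values in continuous functions, which suggests reading~\eqref{eq:hjb} for each $y$ separately. We are thus led to the following question: \emph{does the last integral in~\eqref{eq:hjb} exist for the value function itself, at a given point $y$, as a limit of Riemann sums, and is~\eqref{eq:hjb} then true?}

The obstacle comes from shocks. Even for smooth data, $\nabla V_r$ develops jumps in space. The noise moves them back and forth across $y$, so that $r\mapsto\nabla V_r(y)$ may be discontinuous on an uncountable set. We take for $\zeta$ a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H$. For $t_i=i2^{-n}$ and a function $v$ of time and space, we study the trapezoidal sums
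\begin{equation}\label{eq:trap}
S^n_{st}(v;y)=\sum_{s\le t_i<t}\frac{\nabla v_{t_i}(y)+\nabla v_{t_{i+1}}(y)}{2}\,\si(y)\,(\zeta_{t_{i+1}}-\zeta_{t_i}).
\end{equation}
We assume that $\si\in C_b^\infty$, that $b$ and $F$ are $C^2_b$ in space, and that $G$ is Lipschitz and semiconvex. Our results are as follows.

\begin{enumerate}[wide, labelwidth=!, labelindent=0pt, label=\textnormal{(\roman*)}]
\setlength\itemsep{.05in}
\item Let $H>1/3$. Then~\eqref{eq:hjb} holds with the integral defined as the limit of~\eqref{eq:trap}, and the error is $o(2^{-n\beta})$ for every $\beta<(3H-1)/2$. For arbitrary $\si$, this is true almost surely for almost every $y$. It is also true almost surely at each given $y$ where $\si(y)$ has rank $m$ (Theorem~\ref{thm:main}).

\item For $H>1/3$, this identity determines $V$ among Lipschitz semiconvex functions which are controlled paths with values in $L^1_{\rm loc}$ (Theorem~\ref{thm:uniq}). This gives a formulation of the HJB equation with no test functions.

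\item In a scalar example with smooth data, the exponent $(3H-1)/2$ cannot be improved, and for $H\le1/3$ the sums~\eqref{eq:trap} do not converge in probability at any $y$. In the same example, the compensated sums of rough path theory are unbounded in probability for $1/3<H<1/2$, and they fail to satisfy~\eqref{eq:hjb} for $H=1/2$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

The noise in this example is scalar and additive. The threshold $1/3$ is therefore unrelated to the number of iterated integrals needed to solve~\eqref{eq:state}. It can be guessed as follows. With a mesh $h$, about $h^{H-1}$ steps see a shock cross $y$, and each of them produces an error of size $h^H$. For compensated sums these errors all have the same sign and add up to $h^{2H-1}$. For trapezoidal sums one may hope for a square root cancellation, which leaves $h^{(3H-1)/2}$.

Let us compare with earlier work. Rough Hamilton-Jacobi equations are known to hold pointwise as long as the characteristics provide a regular solution \cite{BKMZ,HL}. Liu, Selk and Tindel~\cite{LST} prove that trapezoidal sums converge for controlled integrands. For smooth functions of a scalar fBm, the critical parameter for symmetric integration is $1/6$ \cite{GNRV,CN}. The closest result we know is due to Matsuda and Perkowski~\cite{MP}. For $H<1/2$ they treat integrands $f(\zeta_t)$, where $f$ is deterministic and H\"older continuous of order larger than $\frac1{2H}-1$. Discontinuous integrands have been handled for $H=1/2$ in~\cite{FPS} and for $H>1/2$ in \cite{AMV,HTV}. The condition $H>1/3$ also appears in the Tanaka formula of Coutin, Nualart and Tudor~\cite{CNT}, which uses a Skorohod integral. The order $h^{2H-1}$ is familiar from approximations of local times \cite{JNP,MP}.

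Here the integrand is discontinuous, $H$ may be less than $1/2$, and the discontinuities are located by a nonlinear equation with multiplicative, possibly degenerate noise. For $H<1/2$ we have not found in the literature even the special case of a convex function of $\zeta$ (Corollary~\ref{cor:convex}).

Our proof uses the fact that $V_t$ depends only on the increments of $\zeta$ after time $t$. We split the quadrature error into spatial scales, and at each scale we compare $V_t$ with the value at a suitably chosen later time. The combination of a time lag with a martingale estimate is borrowed from stochastic sewing \cite{Le,Ger,MP}. In order to work at a prescribed point, we also bound the expected oscillation of $\nabla V_t$ near that point. For this we iterate a one-step Gaussian approximation of the kind used in~\cite{FP}.

Section~\ref{sec:prelim} collects facts about the noise and the control problem. Section~\ref{sec:osc} is devoted to the oscillations of $\nabla V$. The pointwise equation and the uniqueness result are proved in Section~\ref{sec:hjb}, and the example is treated in Section~\ref{sec:sharp}.

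\begin{notation}
We write $\der f_{st}=f_t-f_s$, $h=2^{-n}$, $t_i=ih$ and $D_n=\{t_0,\dots,t_{2^n}\}$. Gradients are row vectors, $\si_k$ is the $k$-th column of $\si$, and repeated indices $k,l$ are summed. A function $f$ is semiconvex if $f+C|\cdot|^2$ is convex for some $C$. In that case $\partial f(x)$ denotes its subdifferential, which is the convex hull of the limits of gradients at nearby points of differentiability~\cite{CS}. We denote by $\nabla f(x)$ the element of $\partial f(x)$ of least norm. With this convention, the fundamental theorem of calculus holds along every segment.
\end{notation}

\section{Rough path and control notions}\label{sec:prelim}

\subsection{The noise}
We begin with our assumption on the environment.

\begin{hypothesis}\label{hyp:zeta}
The process $\zeta$ is an $\R^d$-valued fBm on $[0,1]$ with independent components and Hurst parameter $H\in(1/3,1)$. It carries its canonical geometric lift $\zeta^{2;kl}_{st}=\int_s^t\der\zeta^k_{sr}\,d\zeta^l_r$, see \cite[Chapter 15]{FV}.
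\end{hypothesis}

\begin{notation}\label{not:const}
Fix $K\ge1$ and $\ep\in(0,1/6)$ such that $\al=H-\ep>1/3$. Set
\[
\bal=\min(2\al,1),\qquad \bar H=\min(2H,1),\qquad \beta_H=\tfrac{3H-1}{2}.
\]
Note that $\beta_H\le H+\bar H-1=\min(3H-1,H)$. Let $\cg_t$ be the completed $\si$-field generated by the increments of $\zeta$ in $[t,1]$. Let $\Omega_t\in\cg_t$ be the event that
\[
|\der\zeta_{uv}|\le K|v-u|^\al\quad\text{and}\quad|\zeta^2_{uv}|\le K|v-u|^{2\al}\qquad\text{for all }t\le u\le v\le 1.
\]
The events $\Omega_t$ increase with $t$, and $\bp(\Omega_0)\to1$ as $K\to\infty$. Constants $C$, including those implicit in $O(\cdot)$, may depend on the data, on $K$ and on $\ep$. Constants $c_0$ depend only on $H$ and $d$. We write $X\lessapprox Y$ for $X\le Ch^{-c_0\ep}Y$.
\end{notation}

We need two forms of the classical local nondeterminism of fBm.

\begin{lemma}\label{lem:lnd}
For every $H\in(0,1)$ there is $c_H>0$ with the following properties.
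\begin{enumerate}[wide, labelwidth=!, labelindent=0pt, label=\textnormal{(\arabic*)}]
\item Given the increments of $\zeta$ in $[0,t]$ and those in $[v,1]$, the vector $\der\zeta_{tv}$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma\ge c_H(v-t)^H$.
\item Let $d=1$. Given $(\zeta_t)_{t\in D_{n-1}}$, the covariance matrix of $(\zeta_t)_{t\in D_n\setminus D_{n-1}}$ is at least $c_H^2h^{2H}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $d=1$. For a step function $f$, the variance of $\int f\,d\zeta$ is a constant multiple of $\int|\hat f(\xi)|^2|\xi|^{1-2H}d\xi$.

For (1), we must bound this quantity from below when $f=1$ on $[t,v]$. Let $\chi$ be a fixed smooth bump, rescaled to have support in $[t,v]$ and integral $1$. The Plancherel and Cauchy-Schwarz relations give
\[
1=\Big(\int f\chi\Big)^2\le C\int|\hat f|^2|\xi|^{1-2H}d\xi\,\int|\hat\chi|^2|\xi|^{2H-1}d\xi .
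\]
The last factor equals $C(v-t)^{-2H}$, which proves (1).

For (2), consider $\sum_ju_j\zeta_{t_j}$. Since $\zeta_0=0$, we may choose $u_0$ so that $\sum_ju_j=0$. The variance is then a constant multiple of $\int|\sum_ju_je^{\mathrm it_j\xi}|^2|\xi|^{-1-2H}d\xi$. Restricting to $|\xi|\le\pi/h$ and using Parseval's identity, we bound it from below by $c_H^2h^{2H}\sum_ju_j^2$. It remains to minimize over the $u_j$ with $j$ even.
\end{proof}

The next lemma will allow us to discard the area $A_{st}=\zeta^2_{st}-\frac12\der\zeta_{st}\otimes\der\zeta_{st}$. Estimates of this type can be found in \cite{NTU,LST}.

\begin{lemma}\label{lem:area}
Set
\[
\Lambda_n=\max_{s<t\text{ in }D_n}(t-s)^{-\frac{1+H}2}\Big|\sum_{s\le t_i<t}A_{t_it_{i+1}}\Big|.
\]
Almost surely, $\Lambda_n\le h^{\beta_H-\ep}$ for all large $n$. Moreover, for every $P:D_n\to\R$,
\begin{equation}\label{eq:area}
\max_{s\in D_n}\Big|\sum_{s\le t_i<1}P_{t_{i+1}}A_{t_it_{i+1}}\Big|\le\Lambda_n\Big(|P_1|+\sum_{q=1}^n2^{-q\frac{1+H}2}\sum_{u\in D_q,\,u<1}|P_{u+2^{-q}}-P_u|\Big).
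\end{equation}
\end{lemma}

\begin{proof}
The matrix $A$ is the antisymmetric part of $\zeta^2$. For fixed $k\ne l$ and $|i-j|\ge2$, the covariance of $\zeta^{2;kl}_{t_it_{i+1}}$ and $\zeta^{2;kl}_{t_jt_{j+1}}$ equals
\[
H(2H-1)\int_{t_i}^{t_{i+1}}\!\!\int_{t_j}^{t_{j+1}}\E\big[\der\zeta^1_{t_iu}\der\zeta^1_{t_ju'}\big]\,|u-u'|^{2H-2}du'du=O\big(h^{4H}|i-j|^{4H-4}\big).
\]
For $|i-j|\le1$ it is $O(h^{4H})$ by scaling. As $4H-4\le H-1$, a sum of $N$ consecutive areas has $L^2$ norm at most $Ch^{2H}N^{(1+H)/2}=Ch^{\beta_H}(Nh)^{(1+H)/2}$. These sums belong to the second Wiener chaos, where all moments are equivalent. A union bound and the Borel-Cantelli lemma give the first claim.

Next, for $t>0$ let $\tau_q(t)$ be the first point of $D_q$ in $[t,1]$. We have
\[
P_t=P_1+\sum_{q=1}^n\big(P_{\tau_q(t)}-P_{\tau_{q-1}(t)}\big).
\]
For $u\in D_q$, the $q$-th difference is constant on $(u-2^{-q},u]$, where it equals either $0$ or $P_u-P_{u+2^{-q}}$. Summing the areas over each of these intervals yields~\eqref{eq:area}.
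\end{proof}

\subsection{The value function}
As in the revised version of~\cite{CHT}, the supremum in~\eqref{eq:value} runs over all measurable $\ck$-valued controls. Our assumptions on the coefficients are more demanding in the space variable than those of~\cite{CHT}, because we need $V$ to be semiconvex.

\begin{hypothesis}\label{hyp:coef}
We have $\si\in C_b^\infty(\R^m;\R^{m\times d})$. The functions $b$ and $F$, together with their first two derivatives in $x$, are bounded and continuous on $[0,1]\times\R^m\times\ck$. The function $G$ is Lipschitz and semiconvex.
\end{hypothesis}

This allows for drifts $\int b(r,x,a)\ga(da)$, and for entropic rewards on any compact set $\ck$ where the entropy is continuous.

Let $\phi_{st}$ be the flow of $d\phi=\si(\phi)\,d\zeta$. We use the following standard facts \cite[Chapters 10 and 11]{FV}. On $\Omega_s$, the maps $\phi_{st}$ are smooth diffeomorphisms. Their derivatives of each positive order, and those of their inverses, are uniformly bounded. Furthermore,
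\begin{equation}\label{eq:euler}
\begin{aligned}
\phi_{st}(x)&=x+\si(x)\der\zeta_{st}+\nabla\si_l(x)\si_k(x)\,\zeta^{2;kl}_{st}+O(|t-s|^{3\al}),\\
\nabla\phi_{st}(x)&=I+\nabla\si_l(x)\,\der\zeta^l_{st}+O(|t-s|^{2\al}).
\end{aligned}
\end{equation}

Denote by $\Phi^\ga_{st}$ the flow of~\eqref{eq:state}, and set $\Gamma^\ga_{st}(x)=\int_s^tF(r,\Phi^\ga_{sr}(x),\ga_r)\,dr$. Then $\phi_{st}^{-1}\circ\Phi^\ga_{st}$ is the flow of the ordinary differential equation with vector field $(\nabla\phi_{sr})^{-1}b(r,\phi_{sr},\ga_r)$. This field is bounded in $C^2$ and differs from $b(r,\cdot,\ga_r)$ by $O(|r-s|^\al)$. Hence, on $\Omega_s$ and uniformly in $\ga$,
\begin{equation}\label{eq:C2}
\|\Phi^\ga_{st}-\phi_{st}\|_{C^2}+\|\Gamma^\ga_{st}\|_{C^2}\le C|t-s|,
\end{equation}
and
\begin{equation}\label{eq:drift}
\begin{aligned}
\Phi^\ga_{st}(x)&=\phi_{st}(x)+\int_s^tb(r,x,\ga_r)\,dr+O(|t-s|^{1+\al}),\\
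\Gamma^\ga_{st}(x)&=\int_s^tF(r,x,\ga_r)\,dr+O(|t-s|^{1+\al}).
\end{aligned}
\end{equation}
Since controls can be concatenated, the dynamic programming principle holds:
\begin{equation}\label{eq:dpp}
V_s=\sup_\ga\big\{V_t\circ\Phi^\ga_{st}+\Gamma^\ga_{st}\big\},\qquad s\le t.
\end{equation}
Taking $t=1$, we see that $V_s$ is Lipschitz and semiconvex, with constants at most $C$ on $\Omega_s$. The function $V$ is jointly continuous by~\eqref{eq:dpp}. Finally, $V_s$ is a continuous function of the rough path restricted to $[s,1]$, see~\cite{DFG}. It is therefore $\cg_s$-measurable.

\section{Oscillations of the gradient}\label{sec:osc}

Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coef} are in force in this section. All our errors will be expressed through
\[
\om_t(x,r)=r+\operatorname{diam}\bigcup_{|x'-x|\le r}\partial V_t(x').
\]
This quantity is of order $r$ where $V_t$ is smooth, and of order $1$ within distance $r$ of a shock.

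\subsection{Pathwise estimates}
We first show that the spatial average of $\om_t(\cdot,r)$ is of order $r$.

\begin{lemma}\label{lem:avg}
On $\Omega_t$, for all $x\in\R^m$ and $0<r\le R$, we have
\[
R^{-m}\int_{B(x,R)}\om_t(x',r)\,dx'\le C\,\frac rR\,\om_t(x,CR).
\]
\end{lemma}

\begin{proof}
Adding $C|\cdot|^2$ to $V_t$ changes $\om_t$ by at most a constant factor. We may thus replace $V_t$ by a convex function $f$. Set $\varrho=2\sqrt m\,r$ and
\[
Lf(x')=\sum_{i=1}^m\big[f(x'+\varrho e_i)+f(x'-\varrho e_i)-2f(x')\big]\ge0 .
\]
The convex hull of the points $x'\pm\varrho e_i$ contains $B(x',2r)$. After subtracting an affine function which supports $f$ at $x'$, we therefore have $0\le f\le Lf(x')$ on that ball. It follows that $\operatorname{diam}\partial f(B(x',r))\le2Lf(x')/r$.

Now take a cutoff $\chi\ge0$ which equals $1$ on $B(x,R)$, is supported in $B(x,2R)$, and satisfies $|\nabla^2\chi|\le CR^{-2}$. Let $f_0$ be an affine function supporting $f$ at $x$. Then
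\[
\int_{B(x,R)}Lf\le\int\chi\,L(f-f_0)=\int(f-f_0)\,L\chi\le CR^m\cdot R\,\om_t(x,CR)\cdot r^2R^{-2}.
\]
Dividing by $rR^m$ gives the claim.
\end{proof}

The second estimate is a version of the classical fact that gradients are transported along optimal trajectories.

\begin{lemma}\label{lem:transport}
Let $s<t$ and $r\ge t-s$. On $\Omega_s$, if $|x'-\phi_{st}(x)|\le r$, then
\begin{equation}\label{eq:transport}
\big|p-\nabla V_t(x')\nabla\phi_{st}(x)\big|\le C\om_t(x',Cr)\qquad\text{for all }p\in\partial V_s(x).
\end{equation}
In particular,
\begin{equation}\label{eq:time-osc}
|\nabla V_s(y)-\nabla V_t(y)|\le C\om_t(y,C|t-s|^\al).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $V_s$ is differentiable at $x$. By~\eqref{eq:C2}, a maximizing sequence for~\eqref{eq:dpp} at $x$ has a limit point $(\Phi,\Gamma)$ in $C^1_{\rm loc}$. We then have $V_s\ge V_t\circ\Phi+\Gamma$, with equality at $x$. Pick $q\in\partial V_t(\Phi(x))$. Since $V_t$ is semiconvex, $V_s$ is touched from below at $x$ by a $C^1$ function with gradient $q\nabla\Phi(x)+\nabla\Gamma(x)$. Using~\eqref{eq:C2} again, we get
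\[
\nabla V_s(x)=q\nabla\phi_{st}(x)+O(t-s).
\]
Moreover $|\Phi(x)-x'|\le Cr$, so that $|q-\nabla V_t(x')|\le\om_t(x',Cr)$. This proves~\eqref{eq:transport} at $x$.

For a general $x$, apply this bound with $2r$ at nearby points of differentiability, then take limits and convex combinations. Relation~\eqref{eq:time-osc} follows from the case $x=x'=y$ and~\eqref{eq:euler}.
\end{proof}

When a point $y$ is fixed, we abbreviate $\si(y)$ and $\nabla\si_l(y)$ to $\si$ and $\nabla\si_l$. The next lemma says that the gradients at two times agree near $y$, up to a translation and an additive constant.

\begin{lemma}\label{lem:freeze}
Let $v=t+\Delta\le1$, $w=\der\zeta_{tv}$ and $|a|\le(K+1)\Delta^\al$. On $\Omega_t$ we have
\begin{equation}\label{eq:freeze}
\nabla V_t(y+\si a)=\nabla V_v(y+\si(a+w))+\nabla V_v(y)\nabla\si_l\,w^l+O(R_{tv}(a)),
\end{equation}
where
\[
R_{tv}(a)=\om_v\big(y+\si(a+w),C\Delta^{\bal}\big)+\Delta^{\bal-\al}\,\om_v(y,C\Delta^\al).
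\]
\end{lemma}

\begin{proof}
Set $x=y+\si a$ and $x'=x+\si w$. By~\eqref{eq:euler},
\[
\phi_{tv}(x)=x'+O(\Delta^{2\al}),\qquad\nabla\phi_{tv}(x)=I+\nabla\si_l\,w^l+O(\Delta^{2\al}).
\]
Apply~\eqref{eq:transport} with $r=C\Delta^{\bal}$. In the term containing $w^l$, replace $\nabla V_v(x')$ by $\nabla V_v(y)$. This costs $C\Delta^\al\om_v(y,C\Delta^\al)$, and $\Delta^\al\le\Delta^{\bal-\al}$.
\end{proof}

\subsection{Expected oscillation at a fixed point}
We treat the two parts of the main theorem together, by means of a reference measure.

\begin{notation}\label{not:nu}
The measure $\nu$ is either Lebesgue measure on a ball, or the Dirac mass at a point where $\si$ has rank $m$. We write $\|\cdot\|_p$ for the norm of $L^p(\nu(dy)\otimes\bp)$. Constants $C$ may depend on $\nu$.
\end{notation}

\begin{proposition}\label{prop:osc}
There is $a_0>0$ such that, for $t<1$, $|a|\le a_0$ and $r>0$ in any bounded set,
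\begin{equation}\label{eq:osc}
\big\|\one_{\Omega_t}\,\om_t(y+\si(y)a,r)\big\|_1\le C\,r^{1-c_0\ep}\,(1-t)^{-H}.
\end{equation}
\end{proposition}

\begin{proof}
As $\om_t\le r+C$ on $\Omega_t$, we may assume $r\le1$. For small $a$, the map $y\mapsto y+\si(y)a$ is uniformly bi-Lipschitz. The case of Lebesgue measure thus follows from Lemma~\ref{lem:avg}. In the Dirac case, it suffices to bound
\[
f(t,r)=\E[\one_{\Omega_t}\om_t(x,r)]
\]
uniformly over $x$ in a ball where $\si\si^{\top}$ is uniformly positive definite.

\smallskip
\noindent\emph{Step 1: Passing to a larger scale.} Let $v=t+\Delta\le1$, and suppose that $\Delta^{\bal}\le r\le\Delta^\al$. On $\Omega_t$, the flow $\phi_{tv}$ maps $B(x,r)$ into the ball of radius $Cr$ around $x'=x+\si(x)\der\zeta_{tv}$. Its Jacobian varies by $O(r)$ on $B(x,r)$. Hence~\eqref{eq:transport} gives $\om_t(x,r)\le C\om_v(x',Cr)$.

By Lemma~\ref{lem:lnd}, the conditional density of $\der\zeta_{tv}$ given $\cg_v$ is at most $C\Delta^{-Hd}$. Since $\si(x)$ is onto, we obtain
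\begin{align*}
f(t,r)&\le C\Delta^{-Hd}\,\E\Big[\one_{\Omega_v}\int_{|w|\le K\Delta^\al}\om_v(x+\si(x)w,Cr)\,dw\Big]\\
&\le C\Delta^{-\ep d}\,\E\Big[\one_{\Omega_v}\Delta^{-\al m}\int_{B(x,C\Delta^\al)}\om_v(x'',Cr)\,dx''\Big].
\end{align*}
We have $\Delta\ge r^3$. Lemma~\ref{lem:avg} therefore yields
\begin{equation}\label{eq:rec}
f(t,r)\le C\,r^{1-3\ep d}\,\Delta^{-\al}\,f(t+\Delta,C\Delta^\al).
\end{equation}

\noindent\emph{Step 2: Iteration.} Suppose that $f(t,r)\le Cr^{1-\eta}(1-t)^{-H}$ for all $t<1$ and all bounded $r$. This is true for $\eta=1$. Set $\tau=(1-t)/2$, and distinguish three cases.
\begin{itemize}
\item If $r\ge\tau^\al$, then $f(t,r)\le C\le Cr\tau^{-H}$.
\item If $\tau^{\bal}\le r\le\tau^\al$, then~\eqref{eq:rec} with $\Delta=\tau$ gives $f(t,r)\le Cr^{1-3\ep d}\tau^{-H}$.
\item If $r\le\tau^{\bal}$, then~\eqref{eq:rec} with $\Delta=r^{1/\bal}\le\tau$ gives $f(t,r)\le Cr^{1-3\ep d-\eta\al/\bal}\tau^{-H}$.
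\end{itemize}
Now $\al/\bal\le\vartheta:=\max(1/2,H)<1$. We may thus replace $\eta$ by $\vartheta\eta+3\ep d$. After finitely many iterations we reach $\eta\le c_0\ep$, with $c_0=1+3d/(1-\vartheta)$.
\end{proof}

\begin{remark}
Let $r\to0$ in~\eqref{eq:osc}, with $\ep$ small. We see that for each $t<1$, the function $V_t$ is differentiable at $y$ outside a $\nu\otimes\bp$-null set. Our choice of subgradient thus plays no real role.
\end{remark}

\begin{corollary}\label{cor:R}
Let $n$ be large, $h\le\Delta\le h^\ep$ and $v=t+\Delta<1$. Let $\lambda$ be a random positive measure of mass at most $1$ on $\{|a|\le(K+1)\Delta^\al\}$, depending only on the increments of $\zeta$ in $[0,t]$. Then
\[
\Big\|\one_{\Omega_0}\int R_{tv}(a)\,\lambda(da)\Big\|_1\lessapprox\Delta^{\bar H}(1-v)^{-H}.
\]
\end{corollary}

\begin{proof}
The second term of $R_{tv}$ is covered directly by~\eqref{eq:osc}. For the first one, bound $\one_{\Omega_0}$ by $\one_{\Omega_v}\one_{\{|w|\le K\Delta^\al\}}$ and condition on the increments outside $[t,v]$. By Lemma~\ref{lem:lnd}, the conditional expectation is at most
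\[
C\Delta^{-Hd}\,\one_{\Omega_v}\int_{|a|\le C\Delta^\al}\om_v(y+\si a,C\Delta^{\bal})\,da .
\]
For large $n$ we have $C\Delta^\al\le a_0$, so that~\eqref{eq:osc} applies again.
\end{proof}

\section{The HJB equation at a fixed point}\label{sec:hjb}

\subsection{Convergence of the trapezoidal sums}
With $S^n$ as in~\eqref{eq:trap}, define the error
\[
\ce_n(y)=\max_{s\le t\text{ in }D_n}\Big|V_s(y)-V_t(y)-\int_s^t\ch(r,y,\nabla V_r(y))\,dr-S^n_{st}(V;y)\Big| .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coef}, and let $\beta<(3H-1)/2$.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt, label=\textnormal{(\arabic*)}]
\item Almost surely, $2^{n\beta}\ce_n\to0$ almost everywhere and in $L^1_{\rm loc}(\R^m)$.
\item For each $y$ such that $\si(y)$ has rank $m$, we have $2^{n\beta}\ce_n(y)\to0$ almost surely.
\end{enumerate}
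\end{theorem}

\begin{proof}
Let $e_i(y)$ be the expression inside the absolute value in $\ce_n(y)$, for $(s,t)=(t_i,t_{i+1})$. For a finite sequence $(X_i)$, set $X^*=\max_q|\sum_{i\ge q}X_i|$. Then $\ce_n\le2e^*$. We shall prove that, for large $n$,
\begin{equation}\label{eq:goal}
\|\one_{\Omega^{(n)}}\,e^*\|_1\lessapprox h^{\beta_H},\qquad\text{where }\ \Omega^{(n)}=\Omega_0\cap\{\Lambda_n\le h^{\beta_H-\ep}\}.
\end{equation}
We will often use the bound $\sum_i(1-v_i)^{-H}\le C/h$, valid for points $v_i\in[0,1-h]$ which are spaced by $h$.

\smallskip
\noindent\emph{Step 1: Expansion of one step.} We work on $\Omega_0$. Write $(s,t)=(t_i,t_{i+1})$, $z=z_i=\der\zeta_{st}$ and $p=\nabla V_t(y)$. By~\eqref{eq:euler} and~\eqref{eq:drift},
\[
\Phi^\ga_{st}(y)-(y+\si z)=\nabla\si_l\,\si_k\,\zeta^{2;kl}_{st}+\int_s^tb(r,y,\ga_r)\,dr+O(h^{\al+\bal}).
\]
This vector has length $O(h^{\bal})$. On the segment from $y+\si z$ to $\Phi^\ga_{st}(y)$, the gradient of $V_t$ differs from $p$ by at most $\om_t(y,Ch^\al)$. Inserting this into~\eqref{eq:dpp} and maximizing over $\ga$, we get
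\[
V_s(y)=V_t(y+\si z)+p\,\nabla\si_l\,\si_k\,\zeta^{2;kl}_{st}+\int_s^t\ch(r,y,p)\,dr+O\big(h^{\bal}\om_t(y,Ch^\al)\big).
\]
By~\eqref{eq:time-osc}, we may replace $p$ by $\nabla V_r(y)$ inside $\ch$ without changing the order of the remainder. In addition, \eqref{eq:freeze} with $a=0$ gives
\[
\nabla V_s(y)\si z=\nabla V_t(y+\si z)\si z+p\,\nabla\si_l\,\si_k\,z^kz^l+O(h^\al R_{st}(0)).
\]

Introduce the bounded function $g_t(a)=\nabla V_t(y+\si a)\si$ on $\R^d$. Let $\pi^z$ be the vector measure defined by
\[
\langle\pi^z,g\rangle=\Big(\int_0^1g(\theta z)\,d\theta-\frac{g(0)+g(z)}2\Big)z .
\]
We have $V_t(y+\si z)-V_t(y)=\int_0^1g_t(\theta z)z\,d\theta$. The two expansions above thus combine into
\begin{equation}\label{eq:local}
e_i=\langle\pi^{z},g_t\rangle+\nabla V_t(y)\nabla\si_l\,\si_k\,A^{kl}_{st}+O(h^\al R_{st}(0)).
\end{equation}

\smallskip
\noindent\emph{Step 2: Remainders and areas.} The remainder in~\eqref{eq:local} is $O(h^\al)$ for the last step. By Corollary~\ref{cor:R}, the norms of the other remainders add up to a quantity $\lessapprox h^{H+\bar H-1}\le h^{\beta_H}$.

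For the areas we apply~\eqref{eq:area}, with $P_t$ a component of $\nabla V_t(y)$. We estimate the increment ending at time $1$ by a constant, and the other increments by~\eqref{eq:time-osc} and~\eqref{eq:osc}. For $q\le n$ this gives
\[
\Big\|\one_{\Omega_0}\sum_{u\in D_q,\,u<1}|P_{u+2^{-q}}-P_u|\Big\|_1\lessapprox2^{q(1-H)} .
\]
Since $1-H<(1+H)/2$, the contribution of the areas to~\eqref{eq:goal} is $\lessapprox h^{\beta_H}$. It remains to handle the terms $\langle\pi^{z_i},g_{t_{i+1}}\rangle$.

\smallskip
\noindent\emph{Step 3: Decomposition into scales.} Fix an integer $N\ge2/\ep$. Choose $\rho\in C_c^\infty(\R^d)$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,N-1$. Set $\rho_\ell=\ell^{-d}\rho(\cdot/\ell)$ and $\ell_j=2^jh^\al$. Let $J$ be the largest index such that $\ell_J\le h^{2\ep}$. We write
\[
\pi^z=\sum_{j=0}^JM^z_j+\pi^z*\rho_{\ell_J},
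\]
where $M_0^z=\pi^z-\pi^z*\rho_{\ell_0}$ and $M^z_j=\pi^z*(\rho_{\ell_{j-1}}-\rho_{\ell_j})$ for $j\ge1$.

The total variation of $\pi^z$ is $O(|z|)$. That of $\pi^z*\rho_\ell$ is $O(|z|^3\ell^{-2})$, owing to the identity
\[
\int_0^1f(\theta)\,d\theta-\frac{f(0)+f(1)}2=-\frac12\int_0^1\theta(1-\theta)f''(\theta)\,d\theta .
\]
Hence, when $|z|\le Kh^\al$, the measure $M_j^z$ has three properties:
\begin{itemize}
\item it is supported in $\{|a|\le(K+1)\ell_j\}$;
\item its total variation is at most $\mu_j:=Ch^{3\al}\ell_j^{-2}$;
\item it annihilates polynomials of degree less than $N$.
\end{itemize}
When $|z|>Kh^\al$ we redefine $M_j^z=0$, which changes nothing on $\Omega_0$.

The terms involving $\pi^z*\rho_{\ell_J}$ add up to $O(h^{3\al-1-4\ep})$. As $J\le n$, it now suffices to prove that, uniformly in $j$,
\begin{equation}\label{eq:scale}
\|\one_{\Omega_0}X^*\|_1\lessapprox h^{\beta_H},\qquad\text{where }\ X_i=\langle M_j^{z_i},g_{t_{i+1}}\rangle .
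\end{equation}

\smallskip
\noindent\emph{Step 4: Passing to a later time.} Define $\Delta$ by $\Delta^H=h^{-\ep}\ell_j$. Then
\[
h\le\Delta\le h^\ep,\qquad\ell_j\le\Delta^\al,\qquad\mu_j\lessapprox h^{3H}\Delta^{-2H}.
\]
Set $v_i=t_{i+1}+\Delta$. If $v_i\le1-h$, let $w_i=\der\zeta_{t_{i+1}v_i}$ and
\[
\xi_i=\one_{\Omega_{v_i}}\big\langle M^{z_i}_j,\,g_{v_i}(\cdot+w_i)\big\rangle .
\]
For the other indices, set $\xi_i=0$. There are $O(\Delta/h)$ such indices, and for each of them $|X_i|\le C\mu_j$ on $\Omega_0$.

When $v_i\le1-h$ we apply~\eqref{eq:freeze}. Its middle term does not depend on $a$, so it is annihilated by $M_j^{z_i}$. On $\Omega_0$ we obtain
\[
|X_i-\xi_i|\le C\int R_{t_{i+1}v_i}(a)\,|M_j^{z_i}|(da).
\]
We now invoke Corollary~\ref{cor:R}. Using also $\Delta\le\Delta^{\bar H}$ and $\bar H\le2H$, we find
\begin{equation}\label{eq:frozen}
\sum_i\|\one_{\Omega_0}(X_i-\xi_i)\|_1\lessapprox h^{-1}\mu_j\Delta^{\bar H}\lessapprox h^{3H-1}\Delta^{\bar H-2H}\le h^{H+\bar H-1}\le h^{\beta_H}.
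\end{equation}

\smallskip
\noindent\emph{Step 5: The cancellation.} Consider an index with $v_i\le1-h$, and condition on $\cg_{v_i}$ and $z_i$. This fixes $g_{v_i}$, $\Omega_{v_i}$ and $M_j^{z_i}$. By Lemma~\ref{lem:lnd}, averaging over $w_i$ replaces $g_{v_i}$ by its convolution with a Gaussian density of width at least $c_H\Delta^H$. On $\Omega_{v_i}$, the derivatives of order $N$ of this convolution are $O(\Delta^{-HN})$. Taylor's formula and the three properties of $M_j^{z_i}$ yield
\begin{equation}\label{eq:mean}
|\E[\xi_i\,|\,\cg_{v_i}]|\le C\mu_j(\ell_j\Delta^{-H})^N\le Ch^{\ep N}\le Ch^2 .
\end{equation}

Next, we always have $|\xi_i|\le C\mu_j$. On $\{|w_i|\le\Delta^\al\}$ we also have $|\xi_i|\le C\mu_j\one_{\Omega_{v_i}}\om_{v_i}(y,C\Delta^\al)$, because $M_j^{z_i}$ annihilates constants. The complement of this event has probability $O(\Delta)$, by Gaussian tails. Relation~\eqref{eq:osc} thus gives
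\begin{equation}\label{eq:var}
\|\xi_i\|_2^2\lessapprox\mu_j^2\,\Delta^H(1-v_i)^{-H}.
\end{equation}

Set $\tilde\xi_i=\xi_i-\E[\xi_i|\cg_{v_i}]$ and $Q=\lceil\Delta/h\rceil+1$. The variable $\tilde\xi_i$ is $\cg_{t_i}$-measurable, and $t_{i+Q}\ge v_i$. Along each residue class modulo $Q$, taken in decreasing order, the $\tilde\xi_i$ are therefore martingale differences. We apply Doob's inequality within each class, and the Cauchy-Schwarz inequality to the sum over classes. Together with~\eqref{eq:var}, this gives
\[
\|\tilde\xi^*\|_2^2\le4Q\sum_i\|\xi_i\|_2^2\lessapprox\frac{\Delta}{h^2}\,\mu_j^2\,\Delta^H\lessapprox h^{6H-2}\Delta^{1-3H}\le h^{3H-1}.
\]
The last inequality holds because $H>1/3$ and $\Delta\ge h$. Combining this bound with~\eqref{eq:frozen} and~\eqref{eq:mean}, we obtain~\eqref{eq:scale}, and hence~\eqref{eq:goal}.

\smallskip
\noindent\emph{Step 6: Conclusion.} Choose $\ep$ such that $\beta<\beta_H-c_0\ep$. By~\eqref{eq:goal}, the series $\sum_n2^{n\beta}\one_{\Omega^{(n)}}\ce_n$ belongs to $L^1(\nu\otimes\bp)$. By Lemma~\ref{lem:area}, almost every point of $\Omega_0$ belongs to $\Omega^{(n)}$ for all large $n$. So, almost surely on $\Omega_0$, we have $2^{n\beta}\ce_n\to0$ both $\nu$-almost everywhere and in $L^1(\nu)$. Letting $K\to\infty$, and considering the two kinds of measures in Notation~\ref{not:nu}, we obtain both assertions.
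\end{proof}

\begin{remark}
Some nondegeneracy is needed in (2). If $\si=0$ and $\ch(p)=|p|$, then $V_t(y)=|y|+1-t$ is a value function with a standing shock. At $y=0$, our convention gives $\nabla V_t(0)=0$, and~\eqref{eq:hjb} fails.
\end{remark}

Without any control, the theorem becomes a change of variables formula.

\begin{corollary}\label{cor:convex}
Let $B$ be a $d$-dimensional fBm with $H>1/3$, and let $f:\R^d\to\R$ be convex. Almost surely,
\[
f(B_1)-f(0)=\lim_{n\to\infty}\sum_{i<2^n}\tfrac12\big(\nabla f(B_{t_i})+\nabla f(B_{t_{i+1}})\big)\,\der B_{t_it_{i+1}} .
\]
\end{corollary}

\begin{proof}
By localization we may assume that $f$ is Lipschitz. Take $\si=I$, $b=0$, $F=0$, $G=f$ and $\zeta_t=B_1-B_{1-t}$. Then $V_t(y)=f(y+B_{1-t})$, and we apply Theorem~\ref{thm:main}(2) at $y=0$.
\end{proof}

\subsection{Uniqueness}
We now show that the pointwise equation can serve as a definition of solution. Semiconvexity plays the role of an entropy condition, as in the classical theory of Douglis and Kruzhkov, see~\cite{CS}.

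\begin{theorem}\label{thm:uniq}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coef}, and let $1/3<\ka<\min(H,1/2)$. For almost every realization of $\zeta$, the value $V$ is the only continuous function $v$ on $[0,1]\times\R^m$ which satisfies $v_1=G$ and the following conditions.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt, label=\textnormal{(\alph*)}]
\item The functions $v_t$ are Lipschitz and semiconvex, uniformly in $t$.
\item For each ball $B$ there is $C_B$ such that, for all $s\le t$,
\[
\|v_s-v_t-\nabla v_t\,\si\,\der\zeta_{st}\|_{L^1(B)}\le C_B|t-s|^{2\ka}.
\]
\item For dyadic $s\le t$, the sums $S^n_{st}(v;\cdot)$ converge in $L^1_{\rm loc}$ to $v_s-v_t-\int_s^t\ch(r,\cdot,\nabla v_r)\,dr$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ep<\beta_H$ such that $\al>\ka$. Fix a realization which belongs to $\Omega_0$ for some $K$, and for which the conclusions of Lemma~\ref{lem:area} and Theorem~\ref{thm:main}(1) hold. Then $V$ satisfies (a) and (c). By~\eqref{eq:dpp}, the function inside the norm in (b) is
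\[
O\big(|t-s|^{\bal}+|t-s|^\al\om_t(\cdot,C|t-s|^\al)\big).
\]
So (b) follows from Lemma~\ref{lem:avg}. Let now $v$ be any function as in the statement, and set $f_r=\ch(r,\cdot,\nabla v_r)$.

\smallskip
\noindent\emph{Step 1: A weak expansion.} Let $L_k=\si_k\cdot\nabla$ act on distributions. For $\vp\in C_c^\infty$, set
\[
Y^k_t=\langle L_kv_t,\vp\rangle,\qquad Y^{kl}_t=\langle L_kL_lv_t,\vp\rangle,\qquad\Xi_{st}=Y^k_t\der\zeta^k_{st}+Y^{kl}_t\zeta^{2;kl}_{st}.
\]
The estimates below are uniform over bounded subsets of $C_c^\infty$. We test (b) against $L_k^*\vp$ and $L_l^*L_k^*\vp$. This shows that
\[
Y^k_s-Y^k_t=Y^{kl}_t\der\zeta^l_{st}+O(|t-s|^{2\ka}),
\]
and that $Y^{kl}$ is $\ka$-H\"older. By Chen's relation, $\Xi_{st}-\Xi_{su}-\Xi_{ut}=O(|t-s|^{3\ka})$. The sewing lemma~\cite{Gub} then shows that the Riemann sums of $\Xi$ over $[s,t]$ converge, with limit $\Xi_{st}+O(|t-s|^{3\ka})$. We also have
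\[
\tfrac12(Y^k_s+Y^k_t)\der\zeta^k_{st}=\Xi_{st}-Y^{kl}_tA^{kl}_{st}+O(|t-s|^{3\ka}).
\]
Since $1-\ka<(1+H)/2$, the sums of the area terms tend to $0$ by~\eqref{eq:area}. Condition (c) therefore gives, for dyadic $s\le t$,
\begin{equation}\label{eq:weak}
\langle v_s-v_t,\vp\rangle=\int_s^t\langle f_r,\vp\rangle\,dr+\Xi_{st}+O(|t-s|^{3\ka}).
\end{equation}

\smallskip
\noindent\emph{Step 2: Removing the noise.} The image of the density $\vp$ under $\phi_{st}$ is the smooth solution of a rough continuity equation. It has the standard expansion
\[
\vp+L_k^*\vp\,\der\zeta^k_{st}+L_l^*L_k^*\vp\,\zeta^{2;kl}_{st}+O(|t-s|^{3\ka}),
\]
see \cite[Chapter 12]{FH}. Thus~\eqref{eq:weak} becomes
\[
\langle v_s-v_t\circ\phi_{st},\vp\rangle=\int_s^t\langle f_r,\vp\rangle\,dr+O(|t-s|^{3\ka}).
\]
We apply this with $\vp$ the image under $\phi_{0s}$ of a fixed test function, and sum over dyadic partitions. Since $3\ka>1$, the function $\hat v_t=v_t\circ\phi_{0t}$ satisfies $\hat v_s-\hat v_t=\int_s^tf_r\circ\phi_{0r}\,dr$ in the sense of distributions. Hence $\hat v$ is Lipschitz, is uniformly semiconvex in space, and solves almost everywhere
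\begin{equation}\label{eq:hat}
\partial_t\hat v+\hat\ch(t,x,\nabla\hat v)=0,\qquad\hat\ch(t,x,p)=\ch\big(t,\phi_{0t}(x),p\,(\nabla\phi_{0t}(x))^{-1}\big).
\end{equation}

\smallskip
\noindent\emph{Step 3: Identification.} Let $\psi$ be a $C^1$ function. The Hamiltonian $\hat\ch$ is continuous, and convex in $p$. Mollification and Jensen's inequality thus give $\partial_t\psi+\hat\ch(\cdot,\cdot,\nabla\psi)\le0$ at interior local minima of $\hat v-\psi$.

At an interior local maximum $(t,x)$, we have $\partial\hat v_t(x)=\{\nabla\psi(t,x)\}$. By uniform semiconvexity, $\nabla\hat v$ is then continuous at $(t,x)$. By~\eqref{eq:hat}, $\partial_t\hat v$ has an essential limit there. So $\hat v$ is differentiable at $(t,x)$, and $\partial_t\psi+\hat\ch(\cdot,\cdot,\nabla\psi)=0$ at that point.

We have shown that $\hat v$ is a viscosity solution of~\eqref{eq:hat}. This is the HJB equation of a classical control problem with Lipschitz data. It has only one continuous viscosity solution with terminal value $G\circ\phi_{01}$ \cite[Chapter 4, Theorem 2.5]{YZ}. The same argument applies to $V$, and hence $v=V$.
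\end{proof}

\section{Optimality of the threshold}\label{sec:sharp}

In this section $m=d=1$ and $\ck$ is the set of probability measures on $[-1,1]$. We take
\[
b(\ga)=\int a\,\ga(da),\qquad\si=1,\qquad F=0,\qquad G(x)=G_0(|x|).
\]
Here $G_0$ is smooth and nondecreasing, has bounded derivatives, and satisfies $G_0'=1$ on $[1/2,2]$. One may choose $G\in C_b^\infty$, or $G(x)=|x|$. The noise is additive, so the problem makes sense for every $H\in(0,1)$. It is optimal to move away from the origin as seen from time $1$, which gives
\[
V_t(y)=G_0(|X_t|+1-t),\qquad\text{where }\ X_t=y+\der\zeta_{t1}.
\]
Thus $\nabla V_t(y)=p_t(X_t)$, with $p_t(x)=G_0'(|x|+1-t)\sgn x$. In particular $p_t(x)=\sgn x$ whenever $t\le1/2$ and $|x|\le1$.

We set $S^n=S^n_{0,1/2}(V;y)$. We shall compare it with the compensated sum of rough path theory,
\[
T^n=\sum_{t_i<1/2}\Big(\nabla V_{t_i}(y)\,\der\zeta_{t_it_{i+1}}-\tfrac12\nabla^2V_{t_i}(y)\,(\der\zeta_{t_it_{i+1}})^2\Big).
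\]
This sum is well defined, since almost surely $X_{t_i}\ne0$ for all the indices involved.

\begin{theorem}\label{thm:sharp}
In the example above, for every $H\in(0,1)$ and $y\in\R$ there is $c>0$ such that the following holds for all large $n$.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt, label=\textnormal{(\arabic*)}]
\item We have $\bp\big(|S^n-S^{n-1}|\ge c\,2^{-n(3H-1)/2}\big)\ge c$.
\item If $1/3<H\le1/2$, then $\bp\big(T^n-S^n\ge c\,2^{n(1-2H)}\big)\ge c$.
\end{enumerate}
In particular, Theorem~\ref{thm:main} is false for $\beta=(3H-1)/2$, and $S^n$ does not converge in probability when $H\le1/3$.
\end{theorem}

We will use the Kolmogorov-Rogozin inequality \cite[Chapter III]{Pet}. Let $\mathcal Q(\xi,l)$ be the supremum of $\bp(\xi\in I)$ over closed intervals $I$ of length $l$. There is a universal constant $C$ such that, for independent variables $\xi_j$ and $0<l\le L$,
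\begin{equation}\label{eq:KR}
\mathcal Q\Big(\sum_j\xi_j,L\Big)\le C\,\frac Ll\,\Big(\sum_j\big(1-\mathcal Q(\xi_j,l)\big)\Big)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We abbreviate $X_{t_j}$ and $p_{t_j}$ to $X_j$ and $p_j$. Constants may depend on $y$.

\smallskip
\noindent\emph{Step 1: Counting crossings.} Let $I_n$ be the set of odd $j$ such that
\[
t_{j+1}\le1/2,\qquad-2h^H\le X_{j-1}\le-h^H,\qquad0<X_{j+1}\le h^H .
\]
For $t_{j+1}\le1/2$, the density of $X_{j+1}$ is bounded above and below on $[0,1]$. Given $X_{j+1}=x\in[0,1]$, the increment $X_{j-1}-X_{j+1}$ is Gaussian with mean $O(h^H)$. By Lemma~\ref{lem:lnd}(1), its conditional variance is comparable to $h^{2H}$. So $\bp(j\in I_n)$ is comparable to $h^H$. The same lemma gives
\[
\bp(j,j'\in I_n)\le Ch^{2H}|t_j-t_{j'}|^{-H}\qquad\text{for }j\ne j'.
\]
Therefore $\E|I_n|\ge h^{H-1}/C$ and $\E|I_n|^2\le Ch^{2H-2}$. The Paley-Zygmund inequality provides $c_1>0$ such that
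\begin{equation}\label{eq:count}
\bp(|I_n|\ge c_1h^{H-1})\ge c_1 .
\end{equation}

\smallskip
\noindent\emph{Step 2: Resampling the midpoints.} Assertion (1) only concerns the law of the vector $(X_j)$. By Lemma~\ref{lem:lnd}(2), we may assume that
\[
X_j=\tilde X_j+c_Hh^HZ_j\qquad\text{for odd }j.
\]
Here the $Z_j$ are independent standard Gaussian variables. They are independent of the $\si$-field $\ca$ generated by the $\tilde X_j$ and by the $X_i$ with $i$ even. Grouping the two steps adjacent to each odd point, we get
\[
S^n-S^{n-1}=W+\sum_{j\text{ odd},\ t_j<1/2}f_j(X_j),
\]
where $W$ is $\ca$-measurable and
\[
f_j(x)=\tfrac12\,p_j(x)\,(X_{j-1}-X_{j+1})+\tfrac12\,x\,\big(p_{j+1}(X_{j+1})-p_{j-1}(X_{j-1})\big).
\]
Given $\ca$, the summands are independent.

Let $E_n\in\ca$ be the event that $|I_n|\ge c_1h^{H-1}$ and that $|\tilde X_j|\le1/2$ for all $j\in I_n$. The second condition has probability tending to $1$. Hence $\bp(E_n)\ge c_1/2$ for large $n$.

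If $j\in I_n$, then $f_j$ is a translation on each of the intervals $[-1,0)$ and $(0,1]$. Set $l=c_Hh^H/2$. On $E_n$, the conditional concentration function of $f_j(X_j)$ at scale $l$ is thus at most
\[
\frac1{\sqrt{2\pi}}+\bp\big(c_Hh^H|Z_j|>1/2\big)\le\frac12 .
\]
We apply~\eqref{eq:KR} with $L=2c\,h^{(3H-1)/2}$, which exceeds $l$ for large $n$. On $E_n$ we find
\[
\bp\big(|S^n-S^{n-1}|\le c\,h^{(3H-1)/2}\,\big|\,\ca\big)\le Cc\,h^{(3H-1)/2}\,h^{-H}\,h^{(1-H)/2}=Cc .
\]
Choosing $c$ small proves (1).

\smallskip
\noindent\emph{Step 3: Compensated sums.} With $z=\der\zeta_{t_it_{i+1}}=X_i-X_{i+1}$, the $i$-th term of $T^n-S^n$ is
\[
\tfrac12\big(p_i(X_i)-p_{i+1}(X_{i+1})-p_i'(X_i)z\big)z .
\]
If $X_i$ and $X_{i+1}$ have the same sign, this term is $O(|z|^3+h|z|)$. For $H>1/3$, the sum of such terms tends to $0$ almost surely. If the signs differ and $|z|\le1$, the term equals $|z|$.

We apply this on the grid $D_{n-1}$. There each $j\in I_n$ provides a sign change with $|z|\ge h^H$. Hence, almost surely,
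\[
T^{n-1}-S^{n-1}\ge|I_n|h^H-o(1).
\]
Assertion (2) now follows from~\eqref{eq:count}.
\end{proof}

\begin{remark}
The choice $G(x)=|x|$ shows that Corollary~\ref{cor:convex} also fails for $H\le1/3$. Indeed, Steps 1 and 2 apply without change to the sums over $[0,1]$.
\end{remark}

\begin{remark}
The example also explains the space $L^1_{\rm loc}$ in Theorem~\ref{thm:uniq}(b). At $y=-\zeta_1$, we have $V_t(y)-V_0(y)=|\zeta_t|-t$ for small $t$. Almost surely, $t^{-H}\zeta_t$ is unbounded above and below as $t\to0$. So this increment is not of the form $\lambda\zeta_t+O(t^{2\ka})$ when $2\ka>H$. For such $\ka$, the value function is therefore not a controlled path with values in continuous functions, as is required in the first version of~\cite{CHT}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMV} E. Azmoodeh, Y. Mishura and E. Valkeila. On hedging European options in geometric fractional Brownian motion market model. \emph{Statist. Decisions}, 27, 2009.

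\bibitem{BKMZ} R. Buckdahn, C. Keller, J. Ma and J. Zhang. Fully nonlinear stochastic and rough PDEs: classical and viscosity solutions. \emph{Probab. Uncertain. Quant. Risk}, 5, 2020.

\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{CFO} M. Caruana, P. K. Friz and H. Oberhauser. A (rough) pathwise approach to a class of non-linear stochastic partial differential equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 28, 2011.

\bibitem{CHT} P. Chakraborty, H. Honnappa and S. Tindel. Pathwise relaxed optimal control of rough differential equations. arXiv:2402.17900, 2024.

\bibitem{CN} P. Cheridito and D. Nualart. Stochastic integral of divergence type with respect to fractional Brownian motion with Hurst parameter $H\in(0,1/2)$. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 41, 2005.

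\bibitem{CNT} L. Coutin, D. Nualart and C. A. Tudor. Tanaka formula for the fractional Brownian motion. \emph{Stochastic Process. Appl.}, 94, 2001.

\bibitem{DFG} J. Diehl, P. K. Friz and P. Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.}, 75, 2017.

\bibitem{FPS} H. F\"ollmer, P. Protter and A. N. Shiryayev. Quadratic covariation and an extension of It\^o's formula. \emph{Bernoulli}, 1, 1995.

\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli}, 16, 2010.

\bibitem{FH} P. K. Friz and M. Hairer. \emph{A Course on Rough Paths}. Second edition, Springer, 2020.

\bibitem{FV} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{Ger} M. Gerencs\'er. Regularisation by regular noise. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 11, 2023.

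\bibitem{GNRV} M. Gradinaru, I. Nourdin, F. Russo and P. Vallois. $m$-order integrals and generalized It\^o's formula; the case of a fractional Brownian motion with any Hurst index. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 41, 2005.

\bibitem{Gub} M. Gubinelli. Controlling rough paths. \emph{J. Funct. Anal.}, 216, 2004.

\bibitem{HTV} M. Hinz, J. M. T\"olle and L. Viitasaari. Variability of paths and differential equations with BV-coefficients. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 59, 2023.

\bibitem{HL} R. Hu and M. Leok. Rough variational principles and applications to adjoint systems. arXiv:2609.06337, 2026.

\bibitem{JNP} A. Jaramillo, I. Nourdin and G. Peccati. Approximation of fractional local times: zero energy and derivatives. \emph{Ann. Appl. Probab.}, 31, 2021.

\bibitem{Le} K. L\^e. A stochastic sewing lemma and applications. \emph{Electron. J. Probab.}, 25, 2020.

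\bibitem{LS} P.-L. Lions and P. E. Souganidis. Fully nonlinear stochastic partial differential equations: non-smooth equations and applications. \emph{C. R. Acad. Sci. Paris S\'er. I}, 327, 1998.

\bibitem{LST} Y. Liu, Z. Selk and S. Tindel. Convergence of trapezoid rule to rough integrals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 59, 2023.

\bibitem{MP} T. Matsuda and N. Perkowski. An extension of the stochastic sewing lemma and applications to fractional stochastic calculus. \emph{Forum Math. Sigma}, 12, 2024.

\bibitem{NTU} A. Neuenkirch, S. Tindel and J. Unterberger. Discretizing the fractional L\'evy area. \emph{Stochastic Process. Appl.}, 120, 2010.

\bibitem{Pet} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{YZ} J. Yong and X. Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}

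\end{document}
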